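# What missing features are worth: minimax heterogeneous transfer learning with nonparametric feature maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider transfer learning for high-dimensional regression when $p_2$ of the features recorded on $n_s$ source observations are unavailable in the target domain. Each missing feature is a noisy $\alpha$-smooth function of its own unknown set of at most $d$ observed features. We determine the minimax prediction risk in the target up to constants. For $\alpha>d/2$, the relative cost of learning the feature map is
$$
p_2^{\frac{d}{2\alpha+d}}\,n_s^{-\frac{2\alpha}{2\alpha+d}}\;+\;p_2^{1/2}\,n_s^{-1+\frac{d}{4\alpha}} .
$$
The second term is a polynomial price for not knowing the active sets. The rate is attained, without knowledge of $\alpha$, by a spectral method that pools weak signals across the missing features. Three existing strategies are polynomially suboptimal: discarding the missing features, regressing the source model's score on the observed features, and pre-training with features imputed one at a time by any algorithm. When the numbers of missing and observed features are comparable and grow more slowly than $n_s$, the missing features improve the minimax rate if $\alpha>d/2$. They give no improvement in rate if $\alpha<d/2$.

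## 1. Introduction

Transfer learning (TL) uses a large source sample to fit a model for a target population in which data are scarce. For high-dimensional linear regression with the same features in both domains, the problem is well understood (Bastani, 2021; Li, Cai and Li, 2022). Often, however, the source records features $z\in\mathbb R^{p_2}$ that the target does not, and target predictions must be based on the matched features $x\in\mathbb R^{p_1}$ alone.

Chang, Russo and Paul (2024) gave a statistical formulation of this heterogeneous transfer learning (HTL) problem. They estimate the *feature map* $h(x)=\mathbb E(z\mid x)$ in the source, impute $z$ in the target, and correct for a sparse difference between the regression coefficients. A central aim of their work is to measure how much is gained over homogeneous TL, which discards $z$. Their minimax lower bound holds the feature map fixed, so it does not measure the cost of learning the map. Their nonparametric theory also requires all missing features to depend on one small set of matched features and to have bounded total signal. This leaves open the case in which many missing features are predictable, each from different variables.

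In this article, we solve that case. Prediction requires a weighted sum $\sum_j\omega_{2j}h_j$ of the coordinates of the map, and such a sum behaves differently from its terms. A signal that is too weak to detect in one feature may be shared by many features. If it is ignored in each of them, the biases add up. If the features are summed before any variable selection, every variable receives the noise of all the features. An optimal method must avoid both losses.

Our main result is the minimax rate of target prediction, with no logarithmic gap (Theorems 3.1 and 3.2). It accounts for the source coefficients, the feature map, the coefficient contrast and the shift in the map. The feature map contributes a term with exponent $1-d/(4\alpha)$, which is neither the usual estimation exponent nor the usual testing exponent. To our knowledge, this rate is new.

We then compare with the available strategies. We prove that $z$ is useful above smoothness $d/2$ and useless, in rate, below it (Theorem 3.3). We also prove that imputing the features separately is limited by the nonparametric *testing* rate multiplied by $p_2$ (Theorem 3.4). The resulting predictor can be inconsistent when the minimax risk tends to zero at a polynomial rate.

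Among later work, the closest is that of Kwon and Ham (2026). They regress the output of a pre-trained model on target features of fixed dimension, and they allow that model to be nonlinear. Theorem 3.3 shows what this reduction to a single score loses when the features are numerous. Zheng, Huang and Zhao (2026) treat the reverse mismatch, in which the sources lack features. Zhao and Wang (2026) study efficient inference on regression coefficients with completely missing covariates. Our question is also an instance of learning with privileged information (Vapnik and Vashist, 2009).

Sums of low-dimensional functions observed through one response were studied by Dalalyan, Ingster and Tsybakov (2014) and Yang and Tokdar (2015). Here each summand has its own response. Collier and Dalalyan (2017) estimate the sum of a sparse family of Gaussian mean vectors, and our screening step is a form of their group thresholding. We also use block thresholding (Cai, 1999) and the idea of finding a shared subspace from second moments (Vempala and Wang, 2004; Tripuraneni, Jin and Jordan, 2021). The proof of Theorem 3.4 combines the testing prior of Ingster and Suslina (2003) with a bias–variance argument in the spirit of Brown and Low (1996).

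## 2. Heterogeneous transfer learning method

Following Chang, Russo and Paul, we consider the models
$$
y_s=x_s'\omega_1+z_s'\omega_2+\epsilon_s,\qquad y_t=x_t'\beta_1+z_t'\beta_2+\epsilon_t .
$$
In both domains $x$ is uniform on $[-1,1]^{p_1}$, and $\epsilon$ is centered, $\sigma$-sub-Gaussian and independent of $(x,z)$. We observe $n_s$ copies of $(x_s,z_s,y_s)$ and $n_t$ copies of $(x_t,y_t)$, all independent. Write $p=p_1+p_2$, and let $h_s$ and $h_t$ be the two feature maps. The goal is to estimate
$$
f_t(x)=\mathbb E(y_t\mid x_t=x)=x'\beta_1+h_t(x)'\beta_2 .
$$
For functions, $\|\cdot\|$ is the $L_2$ norm under the uniform law, so $\|\hat f-f_t\|^2$ is the excess prediction error.

### 2.1 Feature maps

Fix integers $d,m\ge1$, a smoothness $\alpha>0$, and a constant $\kappa\ge\kappa_0(d)$, where $\kappa_0(d)$ is sufficiently large.

**Assumption 2.1 (design).** In each domain, $\mathbb Ez=0$ and $\operatorname{Var}\{z-h(x)\}\succeq I$. For every $T\subset[p_1]$ with $|T|\le d$ and every unit vector $u$,
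$$
\mathbb E\big[\exp\{(u'z)^2/\kappa^2\}\mid x_T\big]\le2\quad\text{almost surely.}
$$

Let $\phi_0=1$ and $\phi_k(t)=\sqrt2\cos\{\pi k(t+1)/2\}$ for $k\ge1$. For a multi-index $k$, put $\phi_k(x)=\prod_i\phi_{k_i}(x_i)$. Expand $h_{s,j}=\sum_k\theta_{jk}\phi_k$, and define the ANOVA component
$$
h_{j,T}=\sum_{\operatorname{supp}k=T}\theta_{jk}\phi_k .
$$

**Assumption 2.2 (source map).** Each $h_{s,j}$ has at most $m$ nonzero components $h_{j,T}$, all with $1\le|T|\le d$, and $\sum_k\|k\|^{2\alpha}\theta_{jk}^2\le1$.

**Assumption 2.3 (similarity).** We have $\|\omega\|\le B$ and $\|\beta-\omega\|_1\le\Delta$. For all $u$, $\|u'(h_t-h_s)\|\le\eta\|u\|$.

Let $\mathcal P$ be the class of laws satisfying these assumptions. The coefficient vectors may be dense. We work in the regime
$$
p_2\le C_0p_1,\qquad n_t\le p_1,\qquad p_1\ge C_1,\qquad n_s\ge C_1p,\qquad \sigma,\Delta\le B,\qquad\eta\le1. \tag{1}
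$$
Here $C_0$ is any fixed constant and $C_1$ is sufficiently large. Constants may depend on $(\alpha,d,m,\kappa,C_0)$ only.

**Remark 1 (scope).** Taking $m=2^d$ covers smooth functions of any $d$ variables, and taking $d=1$ gives sparse additive maps. The noise $z-h(x)$ may be non-Gaussian, heteroscedastic and correlated across features. Assumption 2.1 bounds the signal explained by any $d$ matched features, but all $p_2$ missing features may carry signals of constant size.

Chang, Russo and Paul assume a common active set, mixed smoothness, and a bound on the Sobolev energy summed over all features. Our smoothness and sparsity conditions apply to each feature separately. The theorems below concern $\mathcal P$ and not their class.

### 2.2 Two-stage estimation by spectral pooling

Split the source sample into six folds, numbered $0,\dots,5$, of size $n=\lfloor n_s/6\rfloor$, and put $L=\log n$. For a finite set $K$ of multi-indices, let
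$$
Y_K^{(i)}=n^{-1/2}\sum_{(x,z)\in\text{fold }i}\big(\phi_k(x)\big)_{k\in K}\,z'\ \in\mathbb R^{|K|\times p_2}.
$$
Write $D_\ell=2^{d\ell}$. Call $\ell_0$ *admissible* if $L\le D_{\ell_0}\le n/L$. Let $C_2=C_2(d,\kappa)$ be the constant of Lemma B.1.

**Step I: estimating a weighted sum of the map.** Given $v\in\mathbb R^{p_2}$, we estimate $v'h_s$. Fix an admissible $\ell_0$ and put $D=D_{\ell_0}$. For every $T$ with $1\le|T|\le d$, take $K=\{k:\operatorname{supp}k=T,\ \|k\|_\infty<2^{\ell_0}\}$ and proceed as follows.

1. *Screen for strong features.* Let $\hat S=\{j:\|Y_K^{(1)}e_j\|>C_2\sqrt D\}$, and let $Q$ be the coordinate projection onto the complement of $\hat S$.

2. *Pool the remaining features.* Let $\hat\Gamma$ be the symmetric part of $Y_K^{(2)}QY_K^{(3)\prime}$. Let $\Pi$ project onto the eigenvectors of $\hat\Gamma$ with eigenvalue above $2\lambda$, where $\lambda=3C_2^2\sqrt{D(D\vee p_2)}$.

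3. *Estimate the low frequencies.* Set
$$
\hat\mu_K=Y_K^{(4)}(I-Q)v+\Pi\,Y_K^{(4)}Qv .
$$

4. *Estimate the high frequencies.* For each $\ell>\ell_0$ with $D_\ell\le n$, let $K_\ell=\{k:\operatorname{supp}k=T,\ 2^{\ell-1}\le\|k\|_\infty<2^\ell\}$. Set $\hat\mu_{K_\ell}=Y^{(4)}_{K_\ell}v$ if its norm exceeds $2C_2\|v\|\sqrt{D_\ell}$, and set it to zero otherwise.

Form the series with coefficients $n^{-1/2}\hat\mu$ and project it radially onto the $L_2$ ball of radius $\kappa\|v\|$. This gives one candidate for each admissible $\ell_0$. Let $\hat g_v$ be the candidate that minimizes
$$
\|g\|^2-\frac2n\sum_{\text{fold }5}(v'z)\,g(x).
$$

**Step II: transfer.** Let $\hat\omega$ be the least squares estimator on fold 0, projected onto the ball of radius $B$. Let $\hat h_j$ be $\hat g_{e_j}$ clipped at $\pm m2^d\kappa$. Put
$$
\hat f_s=x'\hat\omega_1+\hat g_{\hat\omega_2},\qquad G=(x_1,\dots,x_{p_1},\hat h_1,\dots,\hat h_{p_2})'.
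$$
The final estimator $\hat f$ minimizes $\|f\|^2-2n_t^{-1}\sum_{\text{target}}y\,f(x)$ over $\{\hat f_s+G'\delta:\|\delta\|_1\le\Delta\}$.

For fixed $d$, Step I takes polynomial time. The final minimization is a convex quadratic program whose coefficients involve integrals against the known law of $x$. The procedure does not use $\alpha$, $\sigma$ or $\eta$.

### 2.3 Baseline methods

A *homogeneous* method is any estimator based on the pairs $(x,y)$ from the two domains. It need not be linear.

A *score-based* method may also use the true $\omega$ and the source values of $z'\omega_2$.

A *featurewise* predictor has the form $\tilde f=x'\tilde\omega_1+\sum_j\tilde\omega_{2j}\tilde h_j$. Here $\tilde\omega$ is the source least squares estimator, and $\tilde h_j$ is any measurable function of the source design $X$ and the $j$th column $Z_j$ of source values of $z$. The pre-trained predictor of Chang, Russo and Paul is featurewise, because their penalized sieve problem separates over columns.

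## 3. Theoretical properties

Assume $\alpha\ne d/2$, and define
$$
\psi=\begin{cases}
p_2^{\frac d{2\alpha+d}}\,n_s^{-\frac{2\alpha}{2\alpha+d}}+p_2^{1/2}\,n_s^{-1+\frac d{4\alpha}}, &\alpha>d/2,\\[4pt]
1\wedge p_2^{\frac d{2\alpha+d}}\,n_s^{-\frac{2\alpha}{2\alpha+d}}, &\alpha<d/2,
\end{cases}
$$
$$
\mathfrak r=\frac{\sigma^2p_1}{n_s}+B^2\psi+\Delta\left(\Delta\wedge B\sqrt{\frac{\log p_1}{n_t}}\right)+\eta^2B^2 .
$$

### 3.1 Prediction under an unknown map

**Theorem 3.1 (upper bound).** Under (1), the estimator of Section 2.2 satisfies
$$
\sup_{\mathcal P}\mathbb E\|\hat f-f_t\|^2\lesssim\mathfrak r .
$$

The four terms of $\mathfrak r$ are the costs of the source coefficients, the feature map, the coefficient contrast and the shift in the map. The variance of the response is at most of order $B^2$, so $\psi$ is a relative error.

### 3.2 Minimax optimality

**Theorem 3.2 (lower bound).** Under (1),
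$$
\mathcal R:=\inf_{\tilde f}\sup_{\mathcal P}\mathbb E\|\tilde f-f_t\|^2\gtrsim\mathfrak r ,
$$
where the infimum is over all estimators. Hence $\mathcal R\asymp\mathfrak r$. The term $B^2\psi$ is necessary even if $\beta=\omega$ is known, $h_t=h_s$, $m=1$, and all noise is Gaussian.

**Remark 2 (the price of unknown active sets).** Let $\alpha>d/2$. If the nonzero components of each $h_{s,j}$ were known, the cost of the map would be exactly the first term of $\psi$; see the end of Appendix C.2. Not knowing them is therefore free when $p_2\lesssim n_s^{d/(2\alpha)}$. Beyond that point it costs a polynomial factor.

The reason is as follows. Signals of squared size $1/n_s$ can range over $D\asymp n_s^{d/(2\alpha)}$ dimensions. About $\sqrt{p_2D}$ features can share one such signal before its direction can be estimated. The least favorable map consists of $\sqrt{p_2/D}$ such groups.

**Remark 3 (the critical smoothness).** For $\alpha=d/2$, both theorems hold with $\psi=\sqrt{p_2/n_s}$, provided $p_2\le n/L^2$. The proofs below cover this case.

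### 3.3 Comparison with the baseline methods

In this subsection (1) holds and $\Delta=\eta=0$, which isolates the effect of the mismatch.

**Theorem 3.3 (homogeneous and score-based transfer).**

1. If $\alpha>d/2$, every score-based method, and hence every homogeneous method, has maximal risk at least of order
$$
B^2\,(p_2/n_s)^{\frac{2\alpha}{2\alpha+d}} .
$$
2. If $\alpha<d/2$ and $p_1\le C_0p_2$, some homogeneous method has maximal risk of order $\mathcal R$.

**Theorem 3.4 (featurewise imputation).** If $\alpha>d/2$, every featurewise predictor satisfies
$$
\sup_{\mathcal P}\mathbb E\|\tilde f-f_t\|^2\gtrsim B^2\Big(1\wedge p_2\,n_s^{-\frac{4\alpha}{4\alpha+d}}\Big).
$$

The table compares the risks, divided by $B^2$, for $\alpha>d/2$ and $\sigma^2\lesssim B^2/p$. The latter condition holds when the coefficients and the noise level are all of order one. The last column takes $\alpha=d=1$ and $p_1\asymp p_2\asymp n_s^{4/5}$.

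| Method | Relative risk | Example |
|---|---|---|
| Active sets known | $p_2^{d/(2\alpha+d)}n_s^{-2\alpha/(2\alpha+d)}$ | $n_s^{-2/5}$ |
| Spectral pooling (minimax) | $\psi$ | $n_s^{-7/20}$ |
| Homogeneous or score-based | $\gtrsim(p_2/n_s)^{2\alpha/(2\alpha+d)}$ | $\gtrsim n_s^{-2/15}$ |
| Featurewise | $\gtrsim1\wedge p_2n_s^{-4\alpha/(4\alpha+d)}$ | $\gtrsim1$ |

In the same setting with $p_1\asymp p_2\asymp n_s$, the relative risks of all the baselines stay bounded away from zero. Spectral pooling attains $n_s^{-(2\alpha-d)/(4\alpha)}$.

Comparing exponents in Theorems 3.1–3.3 gives the following.

**Corollary 3.1.** Suppose that $\alpha\neq d/2$, $p_1\asymp p_2\to\infty$ and $p=o(n_s)$.

1. The ratio of $\mathcal R$ to the minimax risk of homogeneous methods tends to zero if $\alpha>d/2$. It stays bounded away from zero if $\alpha<d/2$.
2. If $\sigma\asymp B\asymp1$, the parametric rate $p/n_s$ is attainable if and only if $\alpha>d/2$ and $p\gtrsim n_s^{d/(2\alpha)}$.

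In part 2 the second term of $\psi$ never dominates $\mathfrak r$. It can dominate only when $\sigma\ll B$, as happens for dense coefficients.

## 4. Discussion

The value of features that are missing in the target depends on their smoothness and on how they are used. Above smoothness $d/2$ they give a polynomial gain. Obtaining the full gain requires looking at many features jointly before they are reduced to a score.

Several questions remain. We have assumed a known uniform design, known $B$ and $\Delta$, and $p_2\lesssim p_1$. At $\alpha=d/2$ we have not found the rate when $p_2$ is within a factor $\log^2n_s$ of $n_s$. Theorem 3.4 concerns the pre-trained predictor and does not cover arbitrary corrections made afterwards with target data. Finally, we have studied prediction only, and estimation of $\beta$ raises separate questions of identifiability.

## References

Bastani, H. (2021). Predicting with proxies: transfer learning in high dimension. *Management Science* 67.

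Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24.

Cai, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.* 27.

Chang, J. H., Russo, M. and Paul, S. (2024). Heterogeneous transfer learning for high-dimensional regression with feature mismatch. arXiv:2412.18081.

Collier, O. and Dalalyan, A. S. (2017). Minimax estimation of a multidimensional linear functional in sparse Gaussian models and robust estimation of the mean. arXiv:1712.05495.

Dalalyan, A., Ingster, Y. and Tsybakov, A. (2014). Statistical inference in compound functional models. *Probab. Theory Related Fields* 158.

Hsu, D., Kakade, S. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17.

Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

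Kwon, O.-R. and Ham, D. (2026). Black-box knowledge transfer across distinct feature sets. arXiv:2608.12403.

Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *J. R. Stat. Soc. B* 84.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* 57.

Tripuraneni, N., Jin, C. and Jordan, M. I. (2021). Provable meta-learning of linear representations. *ICML.*

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Vapnik, V. and Vashist, A. (2009). A new learning paradigm: learning using privileged information. *Neural Networks* 22.

Vempala, S. and Wang, G. (2004). A spectral algorithm for learning mixture models. *J. Comput. System Sci.* 68.

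Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Yang, Y. and Tokdar, S. T. (2015). Minimax-optimal nonparametric regression in high dimensions. *Ann. Statist.* 43.

Zhao, H. and Wang, T. (2026). Augmented transfer regression learning for completely missing covariates. arXiv:2605.04469.

Zheng, Z., Huang, R. and Zhao, J. (2026). Transfer learning with heterogeneous feature spaces in linear regression. arXiv:2609.08526.

# Appendix

## A. Notation

Write $q=p_2$ and $a=\alpha/d$. For vectors and matrices, $\|\cdot\|$ is the Euclidean or spectral norm. By (1), $n$ is large, $p\le n$, and $n\asymp n_s\asymp n_s+n_t$. Put
$$
D_\circ=(qn)^{1/(2a+1)} .
$$
Then $n\psi\asymp D_\circ+\sqrt{q\,n^{1/(2a)}}$ for $a>1/2$, and $n\psi\asymp D_\circ\wedge n$ for $a\le1/2$.

Let $S_T=\{j:h_{j,T}\ne0\}$. Each $j$ belongs to at most $m$ of these sets, so
$$
\sum_T|S_T|\le mq,\qquad\sum_T\|v_{S_T}\|^2\le m\|v\|^2 . \tag{2}
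$$

Assumption 2.1 gives $\mathbb E\{(u'z)^2\mid x_T\}\le\kappa^2\|u\|^2$. Hence $\|u'h_s\|\le\kappa\|u\|$. Since $h_{j,T}=\sum_{U\subset T}(-1)^{|T\setminus U|}\mathbb E(z_j\mid x_U)$, it also gives $|h_{s,j}|\le m2^d\kappa$.

## B. Preliminary results

**Lemma B.1 (noise matrix).** Let $|T|\le d$ and $L\le D\le n$. Let $\phi$ be a vector of at most $D$ distinct basis functions of $x_T$, and put
$$
W=n^{-1/2}\sum_{i\le n}\{\phi(x_i)z_i'-\mathbb E\phi(x)z'\}.
$$

1. For fixed vectors $b,u$, we have $\mathbb E(b'Wu)^2\le\kappa^2\|b\|^2\|u\|^2$.
2. Let $V$ be a fixed matrix with $N$ orthonormal columns. If $N=1$ or $D\le n/L$, then
$$
\mathbb P\big(\|WV\|>C_2\sqrt{D\vee N}\big)\le n^{-d-3},
$$
where $C_2$ depends only on $d$ and $\kappa$.

*Proof.* For part 1, bound the variance by $\mathbb E(b'\phi)^2(u'z)^2$ and condition on $x_T$.

For part 2, let $t=(d+3)L$. Let $\Phi$ have rows $\phi(x_i)'$, and let $U$ have rows $\varepsilon_iz_i'V$, where the $\varepsilon_i$ are independent random signs. By symmetrization, the $L_t$ norm of $\|WV\|$ is at most twice that of $n^{-1/2}\|\Phi'U\|$.

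Condition on the values of $x_T$. For a unit vector $b$, the coordinates of $Ub$ are independent, centered and $C\kappa$-sub-Gaussian. The inequality of Hsu, Kakade and Zhang (2012) gives
$$
\|\Phi'Ub\|\le C\kappa\big(\|\Phi\|_F+\sqrt w\,\|\Phi\|\big)
$$
with probability at least $1-e^{-w}$. Take a union bound over a $1/2$-net of size $5^N$. The conditional $L_t$ norm of $\|\Phi'U\|$ is then $\lesssim\|\Phi\|_F+\sqrt{N+t}\,\|\Phi\|$.

We have $\|\phi(x)\|^2\le2^dD$ and $\mathbb E\phi\phi'=I$. Thus $\|\Phi\|_F^2\le2^dnD$, and the matrix Chernoff bound (Tropp, 2012) gives
$$
\mathbb P(\|\Phi\|^2\ge w)\le D\,(en/w)^{w/(2^dD)}\qquad(w\ge en).
$$
So the $L_t$ norm of $\|\Phi\|^2$ is $\lesssim n+DL$. Altogether, the $L_t$ norm of $\|WV\|$ is
$$
\lesssim\sqrt D+\sqrt{(N+L)(1+DL/n)}\lesssim\sqrt{D\vee N}
$$
in both stated cases, using $L\le D$ and $L^2\lesssim n$. Markov's inequality at $e$ times this norm completes the proof. ∎

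**Lemma B.2 (block thresholding).** Suppose $\|Y_T-\mu_T\|\le t$ for all $T$, and let $U=\sum_T\|\mu_T\|$. Then
$$
\sum_T\big\|Y_T\mathbf 1\{\|Y_T\|>2t\}-\mu_T\big\|^2\le9\min(U^2,tU).
$$

*Proof.* A retained block has $\|\mu_T\|\ge t$ and error at most $t$. A discarded block has error $\|\mu_T\|\le3t$. In both cases the error is at most $3\min(t,\|\mu_T\|)$. Square and sum. ∎

The lower bounds use the following standard functions. Let $r_0=q\wedge\lfloor p_1/d\rfloor$, so that $r_0\asymp q$ by (1). Fix disjoint sets $T_1,\dots,T_{r_0}$ of size $d$. Fix a nonzero smooth function with compact support in $(0,1)$, integral zero and absolute value at most one.

For $D=J^d$ with $J$ an integer, split $[-1,1]^{T_i}$ into $D$ equal cubes. Let $b_{il}$ be the $d$-fold tensor product of the fixed function, rescaled to cube $l$. For signs $\tau_{il}$ and $\rho>0$, put
$$
F_i=\rho\sum_{l\le D}\tau_{il}b_{il}.
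$$

**Lemma B.3.** The $b_{il}$ are orthogonal, with $\|b_{il}\|^2=c_b/D$ for a constant $c_b\in(0,1]$, and $|F_i|\le\rho$. If $\rho^2D^{2a}$ is at most a small constant, then $F_i$ satisfies Assumption 2.2 with the single component $T_i$.

*Proof.* Each $b_{il}$ integrates to zero in each of its variables, so it lies in the component $T_i$. For fixed $i$ the supports are disjoint. This gives the first sentence.

Let $\theta_k$ be the coefficients of $F_i$, and let $w>\alpha$ be an even integer. Apply Parseval's identity to the $(w/2)$th power of the Laplacian of $F_i$. There are no boundary terms, so $\sum_k\|k\|^{2w}\theta_k^2\lesssim\rho^2J^{2w}$. Also $\sum_k\theta_k^2\le\rho^2$. Hölder's inequality gives $\sum_k\|k\|^{2\alpha}\theta_k^2\lesssim\rho^2J^{2\alpha}=\rho^2D^{2a}$. ∎

## C. Proofs of main results

### C.1 Upper bound

**Proposition C.1.** For every fixed $v$, $\ \mathbb E\|\hat g_v-v'h_s\|^2\lesssim\psi\|v\|^2$.

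*Proof.* By homogeneity, take $\|v\|=1$, and write $g=v'h_s$. We first bound the risk of the candidate $g_D$ with an admissible $D=D_{\ell_0}$.

*The good event.* Fix $T$. Write its low-frequency matrices as $Y_K^{(i)}=M+W_i$, where $M=\sqrt n\,(\theta_{jk})_{k\in K,\,j\le q}$. The columns of $M$ outside $S_T$ vanish.

Let $V$ and $\tilde V$ be orthonormal bases of the row spaces of $MQ$ and $W_2Q$. Each has at most $D$ columns. The matrix $V$ depends only on fold 1, and $\tilde V$ depends only on folds 1 and 2. Consider the inequalities
$$
\max_j\|W_1e_j\|,\ \ \|W_2V\|,\ \ \|W_3V\|,\ \ \|W_3\tilde V\|\ \le\ C_2\sqrt D,\qquad\|W_2\|\le C_2\sqrt{D\vee q}. \tag{3}
$$
There are at most $n^d$ sets $T$. By Lemma B.1, applied conditionally on the earlier folds, (3) holds for all $T$ with probability $1-O(n^{-2})$. With the same probability, for all $T$ and all high levels $\ell$,
$$
\|Y^{(4)}_{K_\ell}v-\mathbb EY^{(4)}_{K_\ell}v\|\le C_2\sqrt{D_\ell}. \tag{4}
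$$
The radial projection cannot increase the loss, and it keeps the loss below $4\kappa^2$. Failure of (3) or (4) therefore contributes $O(n^{-2})$ to the risk.

*Low frequencies.* Assume (3). Put $\bar M=MQ$ and $\Gamma=\bar M\bar M'$. The bound on $W_1$ shows that $\hat S\subset S_T$ and that every column of $\bar M$ has norm at most $2C_2\sqrt D$. Hence
$$
\operatorname{tr}\Gamma\le4C_2^2D|S_T| .
$$
Next,
$$
Y_K^{(2)}QY_K^{(3)\prime}-\Gamma=\bar MW_3'+W_2\bar M'+W_2QW_3' .
$$
Since $\bar M=\bar MVV'$ and $W_2Q=W_2Q\tilde V\tilde V'$, every unit vector $u$ satisfies
$$
|u'(\hat\Gamma-\Gamma)u|\le2C_2\sqrt D\,\|\bar M'u\|+C_2^2\sqrt{D(D\vee q)}\le\tfrac12u'\Gamma u+\lambda .
$$
It follows that $u'\Gamma u\ge2\lambda/3$ on the range of $\Pi$, and $u'\Gamma u\le6\lambda$ on its orthogonal complement. Therefore
$$
\operatorname{rank}\Pi\lesssim D|S_T|/\lambda,\qquad\|(I-\Pi)\bar M\|^2\le6\lambda . \tag{5}
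$$

The error decomposes as
$$
\hat\mu_K-Mv=W_4(I-Q)v+\Pi W_4Qv-(I-\Pi)\bar Mv .
$$
Condition on folds 1–3. By Lemma B.1(1), the first two terms have second moments at most $\kappa^2D\|v_{S_T}\|^2$ and $\kappa^2\operatorname{rank}\Pi$. By (5), the third has squared norm at most $6\lambda\|v_{S_T}\|^2$, since $\bar Mv$ involves only $v_{S_T}$. Summing over $T$ with (2) bounds the total by a constant times
$$
D+\frac{qD}\lambda+\lambda\lesssim D+\sqrt{qD}.
$$

*High frequencies.* Let $\mu_{T,\ell}=\mathbb EY^{(4)}_{K_\ell}v$. By Assumption 2.2 and the Cauchy–Schwarz inequality over the at most $m$ components of each feature,
$$
\sum_T\|\mu_{T,\ell}\|\le\sqrt{mn}\,\|v\|_1\,2^{-(\ell-1)\alpha}\lesssim\sqrt{qn}\,D_\ell^{-a}.
$$
On (4), Lemma B.2 applies at each level. The frequencies beyond the last level have total squared norm $\lesssim\|v\|_1^2n^{-2a}\le qn^{-2a}$. We have proved
$$
\mathbb E\|g_D-g\|^2\lesssim\frac{D+\sqrt{qD}}n+\frac1n\sum_{\ell>\ell_0}\min\big\{qnD_\ell^{-2a},\ \sqrt{qn}\,D_\ell^{1/2-a}\big\}+qn^{-2a}+n^{-2}. \tag{6}
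$$

*Choice of $D$.* If $q>n^{2a}$, then $a<1/2$ and $\psi\asymp1$, so the proposition is trivial. Otherwise
$$
qn^{-2a}\le(qn^{-2a})^{1/(2a+1)}=D_\circ/n\lesssim\psi .
$$
We distinguish four cases.

- If $a>1/2$ and $q\le n^{1/(2a)}$, take $D\asymp D_\circ$, and note that $D_\circ\ge q$. The first entry of the minimum sums to $O(D_\circ)$.
- If $a>1/2$ and $q>n^{1/(2a)}$, take $D\asymp n^{1/(2a)}$. The second entry sums to $O(\sqrt{qn}\,D^{1/2-a})=O(\sqrt{qD})$.
- If $a<1/2$, take $D\asymp L$. The first entry decreases geometrically and the second increases geometrically. Both equal $D_\circ$ at $D_\ell=D_\circ$, so the sum is $O(D_\circ)$. Also $L+\sqrt{qL}\lesssim\sqrt{qn}\le D_\circ$.
- If $a=1/2$ and $q\le n/L^2$, take $D\asymp D_\circ=\sqrt{qn}$ and argue as in the first case.

In each case an admissible $D$ of the stated order exists, and (6) is $O(\psi)$.

*Validation.* Fix this $D$ and condition on folds 1–4. Let $\nu(f)$ be the centered average of $(v'z)f(x)$ over fold 5. Let $\zeta$ be the maximum of $|\nu(f)|$ over the $O(L)$ nonzero differences between a candidate and $g_D$, normalized so that $\|f\|=1$. The definition of $\hat g_v$ gives
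$$
\|\hat g_v-g\|^2\le\|g_D-g\|^2+2\zeta\|\hat g_v-g_D\|,
$$
and hence $\|\hat g_v-g\|\le\|g_D-g\|+2\zeta$.

Each such $f$ involves at most $n^{d+1}$ basis functions, so $f^2\le2^dn^{d+1}$. Splitting according to whether $(v'z)^2\le CL$ gives $\mathbb E(v'z)^2f^2\lesssim L$. Thus $\mathbb E\zeta^2\lesssim L^2/n\lesssim\psi$. ∎

*Proof of Theorem 3.1.* The vector $(x,z)$ is sub-Gaussian, and
$$
\operatorname{Var}(x'b+z'u)\ge\big(\|b\|/\sqrt3-\kappa\|u\|\big)_+^2+\|u\|^2\gtrsim\|b\|^2+\|u\|^2 .
$$
Since $n/p$ is large, the Gram matrix of fold 0 is $\succeq cnI$ with probability at least $1-2e^{-cn}$ (Vershynin, 2018, Theorem 4.6.1). Therefore
$$
\mathbb E\|\hat\omega-\omega\|^2\lesssim\sigma^2p/n+B^2e^{-cn}.
$$

Let $\delta=\beta-\omega$ and $f^*=\hat f_s+G'\delta$. Then
$$
\begin{aligned}
f^*-f_t={}&\{x'(\hat\omega_1-\omega_1)+h_s'(\hat\omega_2-\omega_2)\}+\{\hat g_{\hat\omega_2}-h_s'\hat\omega_2\}\\
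&+\sum_j\delta_{2j}(\hat h_j-h_{s,j})+(h_s-h_t)'\beta_2 .
\end{aligned}
$$
The first term has norm $\lesssim\|\hat\omega-\omega\|$. By Proposition C.1, applied conditionally on fold 0, the second has risk $\lesssim B^2\psi$. Clipping does not increase the error, so the third has risk $\lesssim\Delta^2\psi\le B^2\psi$. The fourth has norm at most $2\eta B$. Hence
$$
\mathbb E\|f^*-f_t\|^2\lesssim\sigma^2p_1/n_s+B^2\psi+\eta^2B^2 .
$$

The coordinates of $G$ are bounded, so $\|\hat f-f^*\|\lesssim\Delta$. Also $f^*$ is feasible, so
$$
\|\hat f-f_t\|^2\le\|f^*-f_t\|^2+4\Delta\max_{l\le p}\Big|\frac1{n_t}\sum_{\text{target}}yG_l(x)-\langle f_t,G_l\rangle\Big| .
$$
Given the source sample, each $y_tG_l(x_t)$ has sub-Gaussian norm $O(B)$. The expected maximum is therefore $\lesssim B\sqrt{\log p_1/n_t}$. Taking the better of the two bounds proves the theorem. ∎

### C.2 Minimax optimality

In all lower bounds, $z=h(x)+\xi$ with $\xi\sim N(0,I)$ independent of $x$, and $\epsilon\sim N(0,\sigma^2)$. Assumption 2.1 then holds whenever $h$ is centered and $\sup_x\|h(x)\|\le1$. The symbol $c$ denotes a sufficiently small constant.

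*Proof of Theorem 3.2.* It suffices to bound $\mathcal R$ below by each term of $\mathfrak r$.

*The feature map.* Take $h_t=h_s$ and $\beta=\omega=(0,Bq^{-1/2}\mathbf 1)$, and reveal $z$ in the target. We then have $n'=n_s+n_t\asymp n$ copies of $(x,z)$. The responses carry no further information about the map.

Fix $r\le r_0$. Draw independent uniform signs $\tau_{il}$, for $i\le r$ and $l\le D$. Independently, draw independent uniform labels $I_1,\dots,I_q\in[r]$. Set $h_j=F_{I_j}$ and $N_i=\#\{j:I_j=i\}$. These laws belong to $\mathcal P$ if $\rho^2D^{2a}$ and $q\rho^2$ are small. The coefficient of $f_t$ on $b_{il}$ is $Bq^{-1/2}N_i\rho\,\tau_{il}$.

Suppose that the following hold.

- (a) $\mathbb P\{N_i<q/(2r)\}\le1/8$.
- (b) The laws of the data given $\tau_{il}=1$ and given $\tau_{il}=-1$ are within $1/4$ in total variation.

By (b), the sign of $\langle\tilde f,b_{il}\rangle$ differs from $\tau_{il}$ with probability at least $3/8$, for any estimator $\tilde f$. By (a), this happens together with $N_i\ge q/(2r)$ with probability at least $1/4$. Summing over the $rD$ orthogonal functions gives
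$$
\mathcal R\gtrsim rD\cdot\frac1D\cdot\frac{B^2}q\Big(\frac qr\Big)^2\rho^2=\frac{B^2q\rho^2}r. \tag{7}
$$

*Construction A.* Take $r=1$, $D\asymp D_\circ\wedge n$ and $\rho^2=cD/(qn)$. Both $\rho^2D^{2a}$ and $q\rho^2$ are $O(c)$, and (a) is trivial. Flipping one sign has Kullback–Leibler divergence $2qn'\rho^2c_b/D=O(c)$, so (b) follows from Pinsker's inequality. Then (7) gives
$$
\mathcal R\gtrsim B^2(D_\circ\wedge n)/n .
$$
This is of order $B^2\psi$ unless $a>1/2$ and $q>n^{1/(2a)}$.

*Construction B.* In the remaining case, take
$$
D\asymp n^{1/(2a)},\qquad\rho^2=c/n,\qquad r=r_0\wedge\lceil\sqrt{q/D}\rceil\asymp\sqrt{q/D}.
$$
Again $\rho^2D^{2a}$ and $q\rho^2$ are $O(c)$. Since $q/r\asymp\sqrt{qD}$ is large, (a) follows from Chebyshev's inequality.

To prove (b), fix the design and all the signs, but not the labels. Let $\mu_e\in\mathbb R^{n'}$ list the values of $F_e$ at the design points, and let $\gamma_e$ be the density of $N(\mu_e,I)$. Note that $\|\mu_e\|\le\rho\sqrt{n'}\le1$. The $q$ columns of the data are independent, each with density $\bar\gamma=r^{-1}\sum_e\gamma_e$.

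Flipping $\tau_{il}$ replaces $(\mu_i,\gamma_i)$ by a pair $(\tilde\mu_i,\tilde\gamma_i)$. By convexity of $t\mapsto1/t$, the $\chi^2$ divergence for one column satisfies
$$
\frac1{r^2}\int\frac{(\gamma_i-\tilde\gamma_i)^2}{\bar\gamma}\le\frac1{r^2}\max_e\int\frac{(\gamma_i-\tilde\gamma_i)^2}{\gamma_e}.
$$
Let $\xi$ be standard normal in $\mathbb R^{n'}$, and put $\Lambda(u)=\exp(u'\xi-\|u\|^2/2)$. The last integral equals $\mathbb E\{\Lambda(\mu_i-\mu_e)-\Lambda(\tilde\mu_i-\mu_e)\}^2$. The derivative of $\Lambda$ at $u$ in direction $w$ has second moment $e^{\|u\|^2}\{\|w\|^2+(u'w)^2\}$. This is at most $5e^4\|w\|^2$ on the ball $\|u\|\le2$. So the integral is at most $5e^4\|\mu_i-\tilde\mu_i\|^2$.

Averaging over the design gives $\mathbb E\|\mu_i-\tilde\mu_i\|^2=4n'\rho^2c_b/D\lesssim c/D$. The Kullback–Leibler divergence for all $q$ columns is therefore
$$
\lesssim\frac{cq}{r^2D}\asymp c .
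$$
Pinsker's inequality and averaging over the other signs give (b). Now (7) yields
$$
\mathcal R\gtrsim B^2\sqrt{qD}/n\asymp B^2\psi .
$$

*The source coefficients.* Take $h_s=h_t=0$, $\beta=\omega$, $\omega_2=0$ and $\omega_1\in\{\pm c\sigma/\sqrt n\}^{p_1}$. Flipping one sign has divergence $O(c^2)$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $\mathcal R\gtrsim\sigma^2p_1/n$.

*The shift in the map.* Take $h_s=0$ and $\beta=\omega=(0,Be_1)$. Let $h_t=(x'b)e_1$ with $b\in\{\pm c\eta/\sqrt{p_1}\}^{p_1}$. Assumption 2.1 holds by Hoeffding's inequality. The source law does not depend on $b$, and $y_t=Bx'b+N(0,B^2+\sigma^2)$. Flipping one sign has divergence $O(c^2\eta^2n_t/p_1)=O(c^2)$. Assouad's lemma gives $\mathcal R\gtrsim\eta^2B^2$.

*The contrast.* Take $h_s=h_t=0$, $\omega=(0,Be_1)$ and $\beta=(\delta_1,Be_1)$. Then $y_t=x'\delta_1+N(0,B^2+\sigma^2)$. Put
$$
\lambda_t=B\sqrt{\log p_1/n_t},\qquad s_0=1\vee\lfloor\Delta/\lambda_t\rfloor\le\sqrt{p_1}.
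$$
There is a set of $s_0$-sparse vectors in $\{0,\pm c\Delta/s_0\}^{p_1}$ with pairwise Hamming distances at least $s_0/2$ and log-cardinality $\gtrsim s_0\log p_1$ (Raskutti, Wainwright and Yu, 2011). Since $\Delta\le2s_0\lambda_t$, the pairwise divergences are $O(c^2s_0\log p_1)$. Fano's inequality gives
$$
\mathcal R\gtrsim\Delta^2/s_0\asymp\Delta(\Delta\wedge\lambda_t).\qquad∎
$$

*Known active sets (Remark 2).* Construction A uses one known active set, so its lower bound still applies. For the upper bound, take $D\asymp D_\circ$. Estimate each low-frequency block by $Y_K^{(4)}v$ with the coordinates of $v$ outside $S_T$ set to zero, and drop the higher frequencies. By Lemma B.1(1) and (2), the risk is $\lesssim\|v\|^2(D/n+qD^{-2a})\asymp\|v\|^2D_\circ/n$.

### C.3 Homogeneous and score-based transfer

*Proof of Theorem 3.3(1).* Take $\omega_1=0$. For $j\le r_0$, set $h_j=F_j$ and $\omega_{2j}=B/\sqrt{r_0}$. Set the other $h_j$ and $\omega_{2j}$ to zero. Choose
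$$
D\asymp(n/r_0)^{1/(2a+1)},\qquad\rho^2=c\,r_0D/n ,
$$
so that $\rho^2D^{2a}=O(c)$. Conditioning on $x_T$ affects at most $d$ of the $h_j$. The others remain independent, centered and bounded by one, so Assumption 2.1 holds.

Reveal the score in both domains. It equals $f_t(x)+N(0,B^2)$, and the response adds only independent noise to it. Flipping one sign has divergence $2n'\rho^2c_b/(r_0D)=O(c)$. Assouad's lemma over the $r_0D$ signs gives the lower bound
$$
B^2\rho^2\asymp B^2(q/n)^{2a/(2a+1)}.\qquad∎
$$

*Proof of Theorem 3.3(2).* Given any $x_T$ with $|T|\le d$, the response $y_s$ has sub-Gaussian norm $O(B)$. Lemma B.1 therefore holds with $y_s/(CB)$ in place of $z$.

For each order $t\le d$, each $T$ of size $t$, and each level $\ell\ge1$ with $D:=2^{t\ell}\le n$, consider the vector $n^{-1/2}\sum_i y_i(\phi_k(x_i))_{k\in K_\ell}$ computed on one fold. Block-threshold it at $CB\sqrt{D\vee L}$. Project the resulting series onto a ball of radius $CB$ that contains $f_t$.

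The function $f_t$ is a combination of the $p$ functions $x_i$ and $h_{s,j}$, with weights of $\ell_1$ norm at most $B\sqrt p$. Each of these functions has at most $m$ components. At order $t$ and level $\ell$, each component has norm $O(D^{-a})$. For $h_{s,j}$ this follows from $\alpha\ge ta$. For $x_i$ it follows because its cosine coefficients are $O(k^{-2})$ and $a<1/2$.

As in (6), Lemma B.2 bounds the risk divided by $B^2$ by a constant times
$$
\frac1n\sum_{t,\ell}\min\big\{pnD^{-2a},\ \sqrt{pn}\,D^{-a}\sqrt{D\vee L}\big\}+pn^{-2a}+n^{-2}
\lesssim\frac{(pn)^{1/(2a+1)}+\sqrt{pnL}}n+pn^{-2a}.
$$
The risk is also $O(B^2)$. Since $p\asymp q$ and $a<1/2$, it is $O(B^2\psi)$. Theorem 3.2 completes the proof. ∎

### C.4 Featurewise imputation

*Proof of Theorem 3.4.* In this proof $n=n_s$. Take $\omega=(0,Bq^{-1/2}\mathbf 1)$. Least squares is unbiased given $(X,Z)$. By Jensen's inequality, the risk is therefore at least
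$$
\frac{B^2}q\,\mathbb E\Big\|\sum_j(\tilde h_j-h_j)\Big\|^2 .
$$
Choose
$$
D\asymp n^{2/(4a+1)},\qquad\rho^2=c\min\{n^{-4a/(4a+1)},\,1/q\}.
$$
Let $\mathbb P_0$ be the law with $h=0$. Let $\mathbb P_{i,\tau}$ be the law in which $h_j=F_i$ for every $j$, with signs $\tau=(\tau_l)_{l\le D}$. All these laws belong to $\mathcal P$.

Define
$$
u_{jil}=\langle\tilde h_j,b_{il}\rangle/\|b_{il}\|^2,\qquad\bar u_{il}=q^{-1}\sum_ju_{jil}.
$$
We may assume that the maximal risk is finite, and we write it as $\vartheta^2c_bB^2q\rho^2$. We must show $\vartheta\gtrsim1$. Bessel's inequality gives
$$
\sum_l\mathbb E_{i,\tau}(\bar u_{il}-\rho\tau_l)^2\le\vartheta^2D\rho^2,\qquad\sum_{i\le r_0}\sum_l\mathbb E_0\bar u_{il}^2\le\vartheta^2D\rho^2 . \tag{8}
$$

By the second inequality, we can fix $i$ with $\sum_l\mathbb E_0\bar u_{il}^2\le\vartheta^2D\rho^2/r_0$. Put $\tilde u_{jl}=u_{jil}-\mathbb E_0(u_{jil}\mid X)$. Because the method is featurewise, these variables are independent across $j$ given $X$ under $\mathbb P_0$. Their conditional variances add, so
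$$
\sum_{j,l}\mathbb E_0\tilde u_{jl}^2\le q^2\vartheta^2D\rho^2/r_0 . \tag{9}
$$

Now let $\tau$ be uniform. The first inequality in (8) and the Cauchy–Schwarz inequality give
$$
(1-\vartheta)D\rho\le\mathbb E_\tau\mathbb E_{i,\tau}\sum_l\tau_l\bar u_{il}=\frac1q\sum_{j,l}\mathbb E_0\big[\tilde u_{jl}\,H_{jl}\big]. \tag{10}
$$
Here $H_{jl}=\mathbb E_\tau[\tau_l\Lambda_{j,\tau}]$, and $\Lambda_{j,\tau}$ is the likelihood ratio of $\mathbb P_{i,\tau}$ to $\mathbb P_0$ for the single pair $(X,Z_j)$. The centering terms vanish in (10) because the law of $X$ does not depend on $\tau$.

Let $F$ and $\tilde F$ be the versions of $F_i$ built from two independent sign vectors. We use $e^t\le1+t+t^2$ for $|t|\le1$, followed by $\cosh t\le e^{t^2/2}$, to obtain
$$
\mathbb E_0H_{jl}^2\le\mathbb E\big(\mathbb E_xe^{F(x)\tilde F(x)}\big)^n\le e^{n\rho^4}\,\mathbb Ee^{n\langle F,\tilde F\rangle}\le\exp\Big(n\rho^4+\frac{n^2\rho^4}{2D}\Big)\lesssim1 .
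$$
The last step uses $n^2\rho^4\lesssim D\lesssim n$.

Apply the Cauchy–Schwarz inequality to (10), and then (9). This gives
$$
(1-\vartheta)D\rho\lesssim\frac1q\Big(\frac{q^2\vartheta^2D\rho^2}{r_0}\Big)^{1/2}(qD)^{1/2}=\vartheta D\rho\sqrt{q/r_0}.
$$
Since $r_0\asymp q$, we conclude that $\vartheta\gtrsim1$. The maximal risk is therefore
$$
\gtrsim B^2q\rho^2\asymp B^2\big(1\wedge qn^{-4a/(4a+1)}\big).\qquad∎
$$
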